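\documentclass[11pt]{article}

\usepackage{booktabs}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\np}{\ensuremath{\mathrm{NP}}}
\newcommand{\p}{\ensuremath{\mathrm{P}}}
\newcommand{\dsb}{\textsc{Destructive Shift Bribery}}
\newcommand{\clique}{\textsc{Clique}}
\newcommand{\rev}[1]{\overleftarrow{#1}}
\DeclareMathOperator{\mean}{mean}

\title{A Dichotomy for Destructive Shift Bribery under\\ Continuous Rules That Score Head-to-Head Records}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \dsb{}, one pays voters to move a despised candidate down their rankings until this candidate is no longer the unique winner. Kaczmarczyk and Faliszewski proved that the problem is in $\p$ for Borda and Maximin but $\np$-complete for Copeland, and asked what accounts for the difference. We answer this question for continuous \emph{record rules}. A record rule scores each candidate by the distribution of his or her own head-to-head margins, using any score that is monotone, homogeneous, and efficiently comparable. For a continuous record rule, the problem is in $\p$ if, above a floor determined by the rule, the score is a nondecreasing function of the Borda and Maximin scores. In every other case it is $\np$-complete, even for unit prices. One dynamic program solves all the tractable cases. Without continuity, hardness still follows from a slightly stronger violation of the same condition. In particular, the problem is $\np$-complete for every Smith-efficient record rule, for Tideman's simplified Dodgson rule, for leximin, and for every efficiently comparable rank-weighted average of the margins other than the mixtures of Borda and Maximin.
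\end{abstract}

\sloppy

\section{Introduction}

We ask for which voting rules an optimal negative campaign can be computed efficiently. Such campaigns are modeled by the \dsb{} problem of Kaczmarczyk and Faliszewski~\cite{KF}. Its input consists of an election, a despised candidate $d$, a budget, and the price that each voter charges for ranking $d$ lower by a given number of positions. The task is to stop $d$ from being the unique winner. With unit prices, the cheapest campaign also measures how secure the victory of $d$ is.

Borda, Maximin, and Copeland all evaluate a candidate by his or her margins in the head-to-head contests. Borda adds the margins, Maximin takes the worst one, and Copeland counts the positive ones. \dsb{} is in $\p$ for the first two rules and $\np$-complete for the third~\cite{KF}. Kaczmarczyk and Faliszewski asked which feature of a rule is responsible. They suggested that Maximin is easy because only a few opponents have to be tracked, and noted that under Borda every shift has an effect that does not depend on the other shifts.

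We prove that, in a wide class of rules, these are the only two sources of tractability. Call the distribution of a candidate's margins his or her \emph{record}. We allow any monotone, homogeneous, and efficient way of comparing records, and we assume no formula for it. Under a continuity assumption that all three rules satisfy, we show that \dsb{} is $\np$-complete unless the comparison is determined by the mean and the minimum of a record, that is, by the Borda and Maximin scores. The only exemption concerns scores at or below a floor that the winning score always reaches, except in completely tied elections.

\subsection{Related Work}

Shift bribery was introduced, in its constructive form, by Elkind et al.~\cite{EFS}. Bredereck et al.~\cite{BCFNN} studied its parameterized complexity, and Faliszewski et al.~\cite{FMS} its approximability. The destructive form is due to Kaczmarczyk and Faliszewski~\cite{KF}, whose paper is the closest to ours. Besides the three rules above, they treated scoring protocols and the Bucklin rules. Maushagen et al.~\cite{MNRS} considered iterative rules, and Boehmer et al.~\cite{BBFN} considered counting versions. Related measures of the strength of a winner include the margin of victory~\cite{Xia}, its analogue for weighted tournaments~\cite{DP}, and robustness to arbitrary swaps~\cite{SYE}. For rules based on margins, these works proceed one rule at a time.

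Dichotomies for manipulation, bribery, and control are known for positional scoring rules~\cite{HH,FHH,HS}, a class that contains no Condorcet-consistent rule. Kouteck\'y et al.~\cite{KMVS} recently gave a general sufficient condition for the tractability of constructive shift bribery when the voters form a continuum. We are not aware of an earlier classification of \dsb{} over a class of margin-based rules.

Our rules are weighted tournament solutions~\cite{FHN}. Scores that add up a function of the pairwise results appear in the survey of Chebotarev and Shamis~\cite{CS}. Judging candidates by their own results corresponds to Rubinstein's independence of irrelevant matches~\cite{Rub,GHL}.

We reuse several techniques. Our algorithm merges the dynamic programs for Borda and Maximin from~\cite{KF}, and, as in the proof for Copeland there, we use long runs of dummy candidates to limit the shifts. One of our gadgets adapts the reduction from \clique{} to the partially ordered knapsack problem~\cite{JN}. We build elections by a variant of the construction of McGarvey and Debord~\cite{McG,Deb}.

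\subsection{Our Contribution}

Our results are as follows.
\begin{enumerate}
\item For every continuous record rule, we show that \dsb{} is either in $\p$ for all prices or $\np$-complete for unit prices, and we give the criterion that separates the two cases (Theorem~\ref{thm:main}).
\item We prove a hardness theorem for record rules that need not be continuous (Theorem~\ref{thm:hard}). To apply it, one exhibits two records and one weighted tournament. For example, a single election with twelve candidates supplies the two records for all Smith-efficient record rules at once.
\item We apply the theorems to additive scores, rank-weighted averages, and refinements of Maximin. We also show that ranking by records follows from neutrality, independence of irrelevant matches, and invariance under cloning all the candidates equally often.
\end{enumerate}

The difficulty is to find a reduction for a score about which almost nothing is known. Consider replacing two margins equal to $x$ by $x-1$ and $x+1$, or the reverse. We show that if repeating such a step takes a record from below some score threshold to above it, and keeps it there for a while, then \clique{} can be encoded at the point of crossing. If this never happens, then we can travel almost anywhere among the records with a given mean and minimum while staying below the threshold. A further argument is needed because the defeats of $d$ are victories of other candidates, and a single large victory might make one of them a winner.

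Section~\ref{sec:prelim} defines the rules and the problem. Section~\ref{sec:results} contains the theorems and their proofs, and Section~\ref{sec:conclusions} gives a summary and open questions.

\section{Preliminaries}\label{sec:prelim}

We write $[t]$ for $\{1,\dots,t\}$. All hardness results refer to polynomial-time many-one reductions.

\subsection{Elections and Election Rules}

An election $E=(C,V)$ has $m\ge2$ candidates and $n$ voters, each of whom ranks all the candidates strictly. The \emph{margin} $M_E(c,a)$ is the number of voters who prefer $c$ to $a$ minus the number who prefer $a$ to $c$. In particular, $M_E(c,c)=0$.

A \emph{table} is a skew-symmetric integer matrix, that is, a weighted tournament. For every table $A$, some election has the margin table $2A$~\cite{McG,Deb}. The \emph{$k$-fold blow-up} of $A$ replaces each index $a$ by copies $(a,1),\dots,(a,k)$ and has the entry $A(a,c)$ between $(a,i)$ and $(c,j)$.

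A \emph{record} is a probability distribution $\rho$ on the integers with finite support, rational values, and $\rho(0)>0$. We write $\langle x_1,\dots,x_m\rangle$ for the distribution of the entries of a list. The record of an index of a table is the distribution of its row, including the zero on the diagonal. Blow-ups preserve records. We write $\mean(\rho)$ for the expectation of $\rho$, and $\min(\rho)$ and $\max(\rho)$ for the extreme points of its support. Expressions such as $\rho(\le z)$ denote probabilities, and distances are measured in the $\ell_1$ norm. A record $\tau$ \emph{dominates} $\rho$ if $\tau(\ge z)\ge\rho(\ge z)$ for all $z$. Finally, $\rho^{(2)}$ is obtained from $\rho$ by doubling all the entries.

\begin{definition}
A \emph{record rule} is given by a function $s$, the \emph{score}, from records to a totally ordered set. The winners of $E$ are the candidates whose records in $M_E$ have the highest score. We require the following:
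\begin{description}
\item[Monotonicity.] If $\tau$ dominates $\rho$, then $s(\tau)\ge s(\rho)$.
\item[Homogeneity.] We have $s(\tau)\ge s(\rho)$ if and only if $s(\tau^{(2)})\ge s(\rho^{(2)})$.
\item[Efficiency.] The scores of two records, given as lists, can be compared in polynomial time.
\end{description}
The rule is \emph{continuous} if each inequality $s(\rho)<s(\tau)$ remains true when either record is replaced by any sufficiently close record with the same support.
\end{definition}

Homogeneity says that doubling the electorate changes no comparison. Continuity concerns only records with the same support, so a single extreme result may still be decisive. Here are some examples.
\begin{description}
\item[Borda.] The score is $\mean(\rho)$. Within an election, this is an increasing affine function of the usual Borda score.
\item[Maximin.] The score is $\min(\rho)$. The diagonal entry caps the worst margin at zero. This affects only a Condorcet winner, who remains the unique winner.
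\item[Copeland$^\alpha$.] The score is $\rho(>0)+\alpha\rho(0)$, for a rational $\alpha\in[0,1]$.
\item[Simplified Dodgson.] The score of this rule of Tideman~\cite{Tid} is $\sum_{x<0}x\rho(x)$.
\item[Rank-weighted rules.] Let $Q_\rho(u)=\min\{z:\rho(\le z)\ge u\}$ for $0<u\le1$, and let $Q_\rho(0)=\min(\rho)$. The score is $\int Q_\rho\,dw$, where $w$ is a probability measure on $[0,1]$ for which efficiency holds. Medians, trimmed means, and the best margin have this form.
\item[Leximin.] Rows are sorted in nondecreasing order and compared lexicographically.
\end{description}
The first four rules are continuous. Lexicographic combinations of record rules are record rules, but they need not be continuous.

\subsection{Destructive Shift Bribery}

We use the model of~\cite{KF}. An instance consists of an election, a candidate $d$, a budget $b$, and a nondecreasing price function $\pi_i$ with $\pi_i(0)=0$ for each voter $i$. The integer $\pi_i(k)$, encoded in binary, is the price of moving $d$ down by $k$ positions in vote $i$. It is given for every $k$ for which this move is possible. A \emph{bribery} chooses one such move in every vote, and its cost is the sum of the prices. It is \emph{successful} if $d$ is not the unique winner afterward. The question is whether some successful bribery costs at most $b$. Under \emph{unit prices}, $\pi_i(k)=k$. By efficiency, the problem is in $\np$ for every record rule.

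\section{Results}\label{sec:results}

We first state the criterion and the main theorems. We then give the algorithm, the hardness proof, and the applications.

\begin{definition}\label{def:inv}
A record $\mu$ is \emph{competitive} if there is a nonzero table $H$ all of whose records have scores lower than $s(\mu)$. A pair of records $(\mu,\nu)$ is an \emph{inversion} if $\mu$ is competitive and
\[
s(\mu)>s(\nu),\qquad \mean(\mu)\le\mean(\nu),\qquad \min(\mu)\le\min(\nu).
\]
The inversion is \emph{stable} if $\mean(\mu)<\mean(\nu)$ and $H$ can be chosen so that, for each record $\eta$ of $H$, all records that have the support of $\eta$ and are sufficiently close to $\eta$ have scores lower than $s(\mu)$.
\end{definition}

The scores of the noncompetitive records lie below all other scores, and they make up the floor mentioned earlier. Suppose that we merge them into one bottom value. Then the rule has no inversion exactly when the merged score is a function of $\mean(\rho)$ and $\min(\rho)$ that does not decrease when these two arguments weakly increase.

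\begin{theorem}\label{thm:main}
If a continuous record rule has no inversion, then \dsb{} for this rule is in $\p$. If it has an inversion, then the problem is $\np$-complete, even for unit prices.
\end{theorem}

\begin{example}
The floor cannot be ignored. Consider the continuous score $\min\{0,\rho(>0)-\rho(<0)\}$. It elects everybody who has at least as many victories as defeats, and it is not a function of the mean and the minimum. However, every table has a row with the highest possible score $0$. Hence no record is competitive, and the problem is in $\p$.
\end{example}

Theorem~\ref{thm:main} follows from the next two theorems, which do not assume continuity, and from the lemma after them.

\begin{theorem}\label{thm:easy}
For every record rule without an inversion, \dsb{} is in $\p$.
\end{theorem}

\begin{theorem}\label{thm:hard}
For every record rule with a stable inversion, \dsb{} is $\np$-complete, even for unit prices.
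\end{theorem}

\begin{lemma}\label{lem:stable}
A continuous record rule with an inversion has a stable inversion.
\end{lemma}
\begin{proof}
Let $(\mu,\nu)$ be an inversion, with table $H$. We have $\mu\ne\langle0\rangle$, since otherwise $\nu$ would dominate $\mu$. Obtain $\mu'$ by moving a small mass from $\max(\mu)$ to $\min(\mu)$. This lowers the mean and keeps the support. By continuity, $s(\mu')$ still exceeds $s(\nu)$ and the scores of the finitely many records of $H$. A second application of continuity, now to the records of $H$, shows that $(\mu',\nu)$ is stable.
\end{proof}

\subsection{Rules without Inversions}

The algorithm produces a list of briberies that does not depend on the rule. The rule is used only to test the members of the list.

\begin{proof}[Proof of Theorem~\ref{thm:easy}]
Fix $c\in C\setminus\{d\}$ and $t\in C$. The \emph{signature} of a bribery is the triple $(x,y,z)$, where $d$ passes $c$ in $x$ votes, passes $t$ in $y$ votes, and moves by $z$ positions in total. Let $f(i,x,y,z)$ be the least cost of obtaining this signature from the first $i$ votes. We have $f(0,0,0,0)=0$, and $f=\infty$ for the other arguments with $i=0$ and for negative arguments. For $i\ge1$,
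\[
f(i,x,y,z)=\min_k\ \bigl\{\pi_i(k)+f\bigl(i-1,\;x-\chi_{i,k}(c),\;y-\chi_{i,k}(t),\;z-k\bigr)\bigr\},
\]
where $\chi_{i,k}(a)$ is $1$ if $a$ is among the $k$ candidates directly below $d$ in vote $i$, and $0$ otherwise. Thus, in polynomial time, we can list one cheapest bribery for every $c$, $t$, and attainable signature. The list has $O(m^3n^3)$ members. We accept if one of them is successful and within the budget.

For correctness, take a successful bribery within the budget. Let $E'$ be the resulting election and let $\nu$ be the record of $d$ in it. Let $c\ne d$ be a winner of $E'$, and choose $t$ with $M_{E'}(d,t)=\min(\nu)$. The listed bribery with the same $c$, $t$, and signature costs no more. Let it produce the election $E''$, in which $d$ has the record $\mu$. Then $\mean(\mu)=\mean(\nu)$ and $\min(\mu)\le\min(\nu)$, and $c$ has the same record in both elections.

Suppose that $d$ is the unique winner of $E''$. Then $s(\mu)$ exceeds the score of $c$, and hence every score in $E'$, including $s(\nu)$. We claim that $\mu$ is competitive. If $M_{E'}\ne0$, we take $H=M_{E'}$. Otherwise, $M_{E''}$ vanishes outside the row and the column of $d$. The row of $d$ has sum zero, and it is nonzero because $d$ wins uniquely. So $M_{E''}(a,d)>0$ for some $a$. Let $H$ retain only the entries $(a,d)$ and $(d,a)$ of $M_{E''}$. Every record of $H$ is dominated by the record of $a$ in $E''$, whose score is lower than $s(\mu)$. This proves the claim. Therefore $(\mu,\nu)$ is an inversion, which is a contradiction.
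\end{proof}

\subsection{Two Gadgets}

We now prepare the proof of Theorem~\ref{thm:hard}. Since we know so little about the score, we need instances in which the records that the briber can reach with the full budget all lie on one line.

A \emph{gadget} consists of a finite set $Y$, a \emph{level} $\ell(y)\in\{0,1\}$ for every $y\in Y$, a positive integer $b$, and a list of \emph{chains}. A chain is a sequence of at least $b$ distinct elements of $Y$, and each $y$ occurs in at most $\ell(y)+1$ chains. A \emph{selection} chooses a possibly empty prefix of every chain, with total length exactly $b$. It lowers the level of each element by the number of chosen prefixes that contain it. Its \emph{outcome} is the vector that counts the elements ending at levels $-1$, $0$, and $1$. A chain is \emph{spare} if its elements all have the same level and occur in no other chain. Reordering a spare chain does not change the set of outcomes.

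We reduce from the $\np$-complete \clique{} problem~\cite{Karp}, which asks whether a graph $G$ has $k$ pairwise adjacent vertices.

\begin{lemma}\label{lem:gadget}
Fix a sign $\sigma\in\{+1,-1\}$ and a positive integer $r$. From an instance $(G,k)$ of \clique{}, one can compute in polynomial time a gadget with at least $r$ spare chains and a nonnegative integer vector $g=(g_{-1},g_0,g_1)$ with sum $|Y|$, such that:
\begin{enumerate}
\item every outcome equals $g+\sigma j\,(1,-2,1)$ for some $j\in\{0,\dots,b\}$,
\item $g$ is an outcome if and only if $G$ has a clique of size $k$, and
\item if $\sigma=+1$, then $g_1=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $2\le k<|V(G)|$ and $\binom k2\le|E(G)|$. A \emph{dummy} is a new element that occurs in only one chain. In both cases below, we add $r$ spare chains of $b$ dummies each.

\medskip\noindent\textbf{Case $\sigma=+1$.} Let $F$ be the edge set of the complement of $G$, and let $k'=|V(G)|-k$. Then $G$ has a clique of size $k$ if and only if $F$ has a vertex cover of size at most $k'$. Put $L=2|F|+1$ and $b=k'L+2|F|$. The edges in $F$ are elements of level $1$, and all dummies have level $0$. For each vertex, form a chain consisting of $L$ dummies, then the incident edges of $F$, and then $b$ more dummies. Let
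\[
g=(b-|F|,\ |Y|-b+|F|,\ 0).
\]
If a selection misses $j$ edges, then $|F|-j$ of its $b$ lowerings lead from level $1$ to level $0$, and all the others lead to level $-1$. Its outcome is $g+j(1,-2,1)$, where $j\le|F|\le b$.

Given a vertex cover of size at most $k'$, select all the edges in the chains of its vertices. This takes total length at most $b$, and any remaining length can be spent in a spare chain. Conversely, a prefix that contains an edge is longer than $L$, and $b<(k'+1)L$. Hence a selection that misses no edge yields a vertex cover of size at most $k'$.

\medskip\noindent\textbf{Case $\sigma=-1$.} All elements have level $1$. Let $e_1,\dots,e_{L-1}$ be the edges of $G$, which defines $L\ge2$, and put $b=2\bigl(kL+\binom k2\bigr)$. Each edge is an element. Each vertex $v$ contributes elements $v_1,\dots,v_L$, and we set $v_{L+1}=v_1$. For each $v$ and $i\in[L]$, form a chain that starts with $v_i,v_{i+1}$, continues with $e_i$ if $i<L$ and $v\in e_i$, and ends with $b$ dummies. Every element other than a dummy occurs in exactly two chains. Let
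\[
g=(b/2,\ 0,\ |Y|-b/2).
\]
If $b/2-j$ elements are selected twice, then $2j$ elements are selected once. The outcome is $g-j(1,-2,1)$, where $0\le j\le b/2$.

Suppose that $j=0$. If $v_{i+1}$ is selected, then it is selected in both of its chains, so $v_i$ is selected too. Thus each vertex has all or none of its elements selected. In the same way, a selected edge has both endpoints selected. There are $kL+\binom k2$ selected elements, and both $|E(G)|$ and $\binom k2$ are smaller than $L$. So exactly $k$ vertices and $\binom k2$ edges are selected, and they form a clique. Conversely, the elements of the vertices and edges of a clique of size $k$ form a prefix of every chain, and these prefixes are a selection with $j=0$.
\end{proof}

\subsection{From Gadgets to Elections}

Under unit prices, the briber may also use the votes that serve only to set the margins. We protect these votes with spare chains. The next lemma shows that a constant number of spare chains suffices, however many candidates there are.

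\begin{lemma}\label{lem:realize}
For all positive integers $K$ and $\beta$, there is an $r$ with the following property. Let $A$ be a table on $C$ with at most $\beta$ distinct rows and with entries of absolute value at most $K$. Let $d\in C$, and take a gadget with $Y\subseteq C\setminus\{d\}$ and at least $r$ spare chains. Then one can compute in polynomial time an election with margin table $2A$ in which the votes that do not rank $d$ last correspond bijectively to the chains. In each such vote, $d$ is directly followed by the corresponding chain, up to reordering of the spare chains.
\end{lemma}
\begin{proof}
Take spare chains $Z_1,\dots,Z_{2K+2}$. Partition $C\setminus\{d\}$ into at most $\beta(2K+3)$ \emph{blocks}, according to the row in $A$ and to which of these chains, if any, contains the candidate. The table $A$ is constant between two blocks, constant between $d$ and a block, and zero inside a block.

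First, we create $2K+2$ votes. For each block $P$, choose $K+1+A(d,P)\ge1$ of these votes, including vote $i$ if $P\subseteq Z_i$. Put $P$ below $d$ in the chosen votes and above $d$ in the others. In vote $i$, let the blocks of $Z_i$ directly follow $d$. Keep every block contiguous, in a fixed order in the odd-numbered votes and in the reverse order in the even-numbered ones. Now the margins of $d$ and the margins inside the blocks are correct. The margin between two blocks is constant and even, and it differs from its target by at most $4K+2$.

Second, we correct these margins. To raise the margin of a block $P$ over a block $P'$ by two, take two unused spare chains $Z$ and $Z'$, and add the votes
\begin{align*}
&P\succ P'\succ R\succ d, && \rev{R}\succ\rev{P}\succ\rev{P'}\succ d,\\
&d\succ Z\succ R'\succ\rev{Z'}, && d\succ Z'\succ\rev{R'}\succ\rev{Z}.
\end{align*}
Here $R$ and $R'$ list the remaining candidates, and an arrow denotes reversal. These four votes change no other margin. Each pair of blocks needs at most $2K+1$ corrections, so $r=2K+2+(2K+1)\beta^2(2K+3)^2$ is enough.

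Third, for every chain $Z$ that is still unused, spare or not, add a vote that begins with $d\succ Z$, together with its reversal.
\end{proof}

\subsection{Rules with Stable Inversions}

Throughout this subsection, we fix a record rule with a stable inversion $(\mu,\nu)$ and a table $H$ as in Definition~\ref{def:inv}. We call a record \emph{low} if its score is lower than $s(\mu)$, and \emph{high} otherwise. A record dominated by a low record is low.

We may assume that $H$ has no zero row. Indeed, suppose that $H$ has $q$ rows, and let $J$ be the set of indices of the nonzero ones. Define a table on $J\times\{0,\dots,q-1\}$ whose entry between $(a,i)$ and $(c,j)$ is $H(a,c)$ if $(i+j)\bmod q<|J|$, and zero otherwise. It is skew-symmetric. In the row of $(a,i)$, each $c\in J$ contributes the entry $H(a,c)$ with mass $1/q$, and all other entries are zero. So $(a,i)$ has the same record as $a$ has in $H$, and we can use this table instead.

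From now on, $H$ has the index set $[q]$ and the records $\eta_1,\dots,\eta_q$, none of which is $\langle0\rangle$. Our elections consist of a large blow-up of $H$, the candidate $d$, and a rival $p$. We need to know how heavily a copy of $a\in[q]$ may defeat $d$ and $p$ while remaining low.

Say that $a$ \emph{tolerates} an integer $h$ if all records $\rho$ with $\max(\rho)\le h$ that are sufficiently close to $\eta_a$ are low. This property passes to smaller values of $h$. The \emph{tolerance} $t_a$ is the supremum of the integers that $a$ tolerates. We have
\begin{equation}\label{eq:tol}
t_a\ge\max(\eta_a)\ge0 .
\end{equation}
To see this, let $\rho$ be close to $\eta_a$, with $\max(\rho)\le\max(\eta_a)$. Move all of its mass outside the support of $\eta_a$ to $\max(\eta_a)$. The result dominates $\rho$, and it is low by stability.

For $z<0$, let $\kappa(z)$ be the fraction of the indices $a\in[q]$ with $t_a\ge-z$. We call a record $\rho$ \emph{placeable} if
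\[
\rho(\le z)<\kappa(z)\qquad\text{for all integers $z$ with }\min(\rho)\le z<0 .
\]
Among the records with a given minimum, this condition is open and convex. Finally, let $\Delta_x$ be the function on the integers with values $1,-2,1$ at $x-1,x,x+1$, and zero elsewhere. Adding a multiple of $\Delta_x$ preserves the total mass and the mean.

\begin{lemma}\label{lem:line}
Let $\rho$ be a low placeable record that is positive at $x-1$ and $x$. Let $\rho'=\rho+\sigma\lambda\Delta_x$, where $\sigma\in\{+1,-1\}$ and $\lambda>0$, be a placeable record that is positive at $x-1$, $x$, and $x+1$. If all records on the segment from $\rho$ to $\rho'$ that are sufficiently close to $\rho'$ are high, then \dsb{} with unit prices is $\np$-hard.
\end{lemma}
\begin{proof}
Put $\rho_u=\rho+\sigma u\Delta_x$ for rational $u\in[0,\lambda]$. All these records have the same minimum. Fix a rational $\varepsilon\in(0,\lambda)$ such that $\rho_u$ is high for $u\ge\lambda-\varepsilon$, and such that for every $u$:
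\begin{enumerate}
\item[(a)] $\rho_u$ is at least $\varepsilon$ at $0$, $x-1$, and $x$, and also at $x+1$ if $\sigma=-1$;
\item[(b)] $\rho_u(\le z)\le\kappa(z)-\varepsilon$ whenever $\min(\rho)\le z<0$.
\end{enumerate}
Let $K\ge|x|+1$ bound the absolute values of the entries of $H$, $\rho$, and $\rho'$. Put $\beta=q(2K+1)^2+2$, and take $r$ from Lemma~\ref{lem:realize}. Fix $m_0$ so large that, for every $a\in[q]$, each record within distance $4/m_0$ of $\eta_a$ with maximum at most $\min\{t_a,K\}$ is low. All of these are constants of the reduction.

\medskip\noindent\textbf{Choosing the record of the rival.}
Given an instance of \clique{}, compute the gadget and the vector $g$ from Lemma~\ref{lem:gadget}, for $\sigma$ and $r$. Let $m$ be the least common multiple of $q$ and the denominators of $\rho$, multiplied by the least positive integer for which $m\ge m_0$ and $\varepsilon m\ge|Y|+2$. Then $m=O(|Y|)$. By comparing scores with $s(\mu)$, find the largest integer $i\in[0,\lambda m]$ for which $\rho_{i/m}$ is low. It exists because $\rho$ is low. Since $i<(\lambda-\varepsilon)m$ and $b\le|Y|<\varepsilon m$, we have $i+b\le\lambda m$. Therefore,
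\begin{equation}\label{eq:run}
\rho_{i/m}\text{ is low, and }\rho_{(i+j)/m}\text{ is high for every }j\in[b].
\end{equation}

\medskip\noindent\textbf{Constructing the table.}
Write $\rho_{i/m}$ as a list of $m$ integers. Remove two zeros and, for each $l\in\{-1,0,1\}$, remove $g_l$ copies of $x+l$. This is possible by (a), because $g_1=0$ when $\sigma=+1$. The remaining $m-2-|Y|$ entries and the elements of $Y$ form $m-2$ \emph{roles}. The \emph{bound} of a remaining entry is its value, and the bound of an element of $Y$ is $x-1$.

Take the $(m/q)$-fold blow-up of $H$. Name two of its indices $d$ and $p$, and call the others \emph{opponents}. A copy of $a$ inherits the tolerance $t_a$. Match the roles, in nondecreasing order of bounds, with the opponents, in nonincreasing order of tolerances. For $\min(\rho)\le z<0$, condition (b) shows that at most
\[
m\rho_{i/m}(\le z)+|Y|\le m\kappa(z)-2
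\]
roles have a bound of at most $z$. At least $m\kappa(z)-2$ opponents have a tolerance of at least $-z$. Consequently, an opponent whose role has the bound $z$ has a tolerance of at least $-z$. By~\eqref{eq:tol}, this also holds for $z\ge0$. We identify the elements of $Y$ with their opponents.

We obtain a table $A$ by overwriting the rows and columns of $d$ and $p$:
\begin{enumerate}
\item Set $A(d,p)=0$.
\item If the role of an opponent $c$ is an entry $z$, set $A(d,c)=A(p,c)=z$.
\item For every $y\in Y$, set $A(d,y)=x+\ell(y)$.
\item Choose the values $A(p,y)$, for $y\in Y$, so that exactly $g_l$ of them equal $x+l$, for each $l\in\{-1,0,1\}$.
\end{enumerate}
The record of $p$ is $\rho_{i/m}$. The row of an opponent is determined by its original index in $H$ and by two entries, so $A$ has at most $\beta$ distinct rows. We output the election from Lemma~\ref{lem:realize}, with the despised candidate $d$, unit prices, and the budget $b$.

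\medskip\noindent\textbf{Correctness.}
By homogeneity, we may determine the winners from half of the margin table, and we measure all records in these units. Initially this table is $A$. Each time $d$ passes a candidate, the corresponding entry in the row of $d$ drops by one. The briberies of cost exactly $b$ are the selections of the gadget, and every cheaper bribery extends to one of them.

Consider any bribery within the budget. It does not change the row of $p$, so $p$ is low. The entry of $d$ against an opponent never falls below the bound of the opponent's role. Hence the record of an opponent that is a copy of $a$ has maximum at most $\min\{t_a,K\}$. It differs from $\eta_a$ in at most two of the $m$ entries, so it is low as well.

A selection with the outcome $g+\sigma j(1,-2,1)$ gives $d$ the record $\rho_{(i+j)/m}$. If the graph has a clique of size $k$, then $j=0$ is attainable. In this case $d$ ties with $p$ and is not the unique winner. Otherwise, every selection has $j\in[b]$ and leaves $d$ high, by~\eqref{eq:run}. By monotonicity, every cheaper bribery also leaves $d$ high. Then $d$ is the unique winner after every bribery within the budget.
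\end{proof}

If the problem is not $\np$-hard, then Lemma~\ref{lem:line} lets us move from a low record to a low record arbitrarily close to $\rho'$. We now combine many such moves.

\begin{lemma}\label{lem:compare}
Suppose that \dsb{} with unit prices is not $\np$-hard. Let $\rho$ and $\tau$ be placeable records with $\mean(\tau)<\mean(\rho)$ and $\min(\tau)\le\min(\rho)$. If $\rho$ is low, then so is $\tau$.
\end{lemma}
\begin{proof}
Put $l=\min(\tau)$ and $k=\max(\rho)$. The inequality between the means gives $l<k$. Fix an integer $h$ larger than both $k$ and $\max(\tau)$. Since $\tau$ is placeable, $\kappa(z)>0$ for $l\le z<0$. Thus $\rho(\le z)<\kappa(z)$ for all these $z$.

\medskip\noindent\textbf{Step 1: Filling the support.}
In $\rho$, move a small mass from $k$ to each of $l,\dots,k-1$. The result is dominated by $\rho$, so it is low. If the mass is small enough, the result is placeable, has the support $\{l,\dots,k\}$, and has a mean $\theta>\mean(\tau)$. Apply Lemma~\ref{lem:line} with $x=k$, $\sigma=+1$, and a small $\lambda$. It gives a low placeable record with the support $\{l,\dots,k+1\}$ and the mean $\theta$. Repeating this, we obtain a low placeable record $\xi$ with the support $\{l,\dots,h\}$ and the mean $\theta$.

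\medskip\noindent\textbf{Step 2: Density.}
Let $\Omega$ be the set of real probability distributions with the support $\{l,\dots,h\}$ and the mean $\theta$ that satisfy the placeability inequalities. It is a convex, relatively open subset of an affine space. The vectors $\Delta_x$ with $l<x<h$ are linearly independent, and their number is the dimension of this space, so they span its directions. We claim that there are low records in $\Omega$ arbitrarily close to any record $\gamma\in\Omega$.

Write $\gamma-\xi=\sum_x c_x\Delta_x$, with rational $c_x$. Consider the path from $\xi$ to $\gamma$ that consists of $N$ rounds, each of which takes the nonzero steps $(c_x/N)\Delta_x$ one after another. It stays within distance $O(1/N)$ of the segment from $\xi$ to $\gamma$, so it lies in $\Omega$ for a large $N$. Fix such an $N$, and let $T$ be the number of steps. Let $\delta>0$ be so small that all points of the affine space within distance $\delta$ of the path belong to $\Omega$. Start from $\xi$. At each step, Lemma~\ref{lem:line} gives a low record on the current segment within distance $\delta/T$ of its endpoint, and we take the next step from that record. The accumulated error is at most $\delta$, so all the segments lie in $\Omega$ and the lemma remains applicable. We end at a low record within distance $\delta$ of $\gamma$. This proves the claim.

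\medskip\noindent\textbf{Step 3: Dominating $\tau$.}
We have $\theta\le k<h$. Choose a record $\omega$ with the support $\{l,\dots,h\}$ and with so much mass at $h$ that $\mean(\omega)>\theta$ and $\omega(h)>1-\tau(l)$. Some proper convex combination $\gamma$ of $\tau$ and $\omega$ has the mean $\theta$. It satisfies
\[
\gamma(\ge z)>\tau(\ge z)\qquad\text{for } l<z\le h .
\]
In particular, $\gamma$ is placeable, so $\gamma\in\Omega$. Every record in $\Omega$ that is close enough to $\gamma$ dominates $\tau$. By Step 2, one of these records is low. Hence $\tau$ is low.
\end{proof}

It remains to remove the requirement of placeability. We do so by applying Lemma~\ref{lem:compare} near the records of $H$, where~\eqref{eq:tol} already provides enough tolerance.

\begin{lemma}\label{lem:tolerance}
Suppose that \dsb{} with unit prices is not $\np$-hard. Then every record is placeable.
\end{lemma}
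\begin{proof}
Fix $a\in[q]$, and put $l=\min(\eta_a)\le0$ and $k=\max(\eta_a)\ge0$. Since $H$ has no zero row, $l<k$. If $H(a,c)\le z<0$, then $t_c\ge H(c,a)\ge-z$ by~\eqref{eq:tol}. Therefore $\eta_a(\le z)\le\kappa(z)$ for all $z<0$.

Obtain $\rho$ from $\eta_a$ by moving a mass $\delta$ from $l$ to $k$. For a small rational $\delta>0$, the record $\rho$ has the same support and is low, by stability. It is placeable, because $\rho(\le z)=\eta_a(\le z)-\delta$ for $l\le z<0$. The midpoint of $\eta_a$ and $\rho$ is also placeable, has the minimum $l$, and has a smaller mean than $\rho$.

Now fix any integer $h\ge k$. Take a record $\zeta$ with $\max(\zeta)\le h$ within distance $\varepsilon$ of $\eta_a$. Move all of its mass below $l$ up to $l$, and then move the mass $\delta/2$ from $l$ to $k$. For a small $\varepsilon$, this gives a record $\tau$ that dominates $\zeta$, is supported within $\{l,\dots,h\}$, and lies within distance $\varepsilon$ of the midpoint. So, for an $\varepsilon$ that is small enough independently of $\zeta$, the record $\tau$ is placeable, $\min(\tau)=l$, and $\mean(\tau)<\mean(\rho)$. By Lemma~\ref{lem:compare}, $\tau$ is low, and thus $\zeta$ is low. This shows that $a$ tolerates $h$.

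Hence all tolerances are infinite, and $\kappa(z)=1$ for all $z<0$. Every record has positive mass at zero, so every record is placeable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Suppose that the problem with unit prices is not $\np$-hard. By Lemma~\ref{lem:tolerance}, both $\mu$ and $\nu$ are placeable. The record $\nu$ is low, and we have $\mean(\mu)<\mean(\nu)$ and $\min(\mu)\le\min(\nu)$. Lemma~\ref{lem:compare} implies that $\mu$ is low, which means $s(\mu)<s(\mu)$. This contradiction proves $\np$-hardness, and the problem belongs to $\np$.
\end{proof}

\begin{remark}\label{rem:hom}
We used homogeneity only in Lemma~\ref{lem:line}, to read the winners off half of the margin table. So for a score $s$ that is merely monotone and efficient, the conclusion of Theorem~\ref{thm:hard} holds whenever the score $\rho\mapsto s(\rho^{(2)})$ has a stable inversion. Lemma~\ref{lem:stable} does not use homogeneity either.
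\end{remark}

\begin{remark}
The criterion of Theorem~\ref{thm:main} does not extend to all discontinuous rules, unless $\p=\np$. Take Borda with ties broken in favor of the smaller value of $\max(\rho)$. This record rule has the inversion $(\langle0,1,1\rangle,\langle0,0,2\rangle)$. Yet the algorithm from Theorem~\ref{thm:easy} is correct for it. In its analysis, choose $t$ with $M_{E'}(d,t)=\max(\nu)$. Then $\mu$ has the same mean as $\nu$ and at least the same maximum, so $s(\mu)\le s(\nu)$.
\end{remark}

\subsection{Particular Families of Rules}

All hardness results in this subsection hold for unit prices. We write $H_z$ for the table of a cycle of three candidates with margin $z>0$. Each of its records is $\langle-z,0,z\rangle$.

A rule is \emph{Smith-efficient} if, whenever every member of a nonempty set of candidates defeats every nonmember, all winners belong to this set. Copeland$^\alpha$ has this property, and so does every refinement of it. The next corollary shows that this property alone accounts for the $\np$-hardness of Copeland$^\alpha$ proved in~\cite{KF}.

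\begin{corollary}\label{cor:smith}
\dsb{} is $\np$-complete for every Smith-efficient record rule, continuous or not.
\end{corollary}
\begin{proof}
Form a table with twelve indices. Three of them form $H_2$ and have the entry $1$ against each of the other nine. One of those nine, $a$, has the entry $2$ against the remaining eight, which tie with one another. The first three indices have the record $\mu=\langle-2,0,2,1,\dots,1\rangle$, with mean $9/12$. The index $a$ has the record $\nu=\langle-1,-1,-1,0,2,\dots,2\rangle$, with mean $13/12$. Smith-efficiency, applied to the doubled table, and homogeneity give $s(\mu)>s(\nu)$.

We have $\nu(\ge0)=3/4>2/3$ and $\nu(\ge1)=2/3>1/3$. So $\nu$ dominates all records with the support $\{-1,0,1\}$ that are close to $\langle-1,0,1\rangle$. Thus $(\mu,\nu)$ is a stable inversion, with the table $H_1$.
\end{proof}

\begin{corollary}\label{cor:additive}
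Let $\varphi\colon\mathbb Z\to\mathbb Q$ be nondecreasing and polynomial-time computable, and consider the rule that maximizes $\sum_a\varphi(M_E(c,a))$. If $\varphi$ is not affine on the even integers, then \dsb{} is $\np$-complete. In particular, this holds for the simplified Dodgson rule.
\end{corollary}
\begin{proof}
Put $\psi(x)=\varphi(2x)$. By Remark~\ref{rem:hom} and Lemma~\ref{lem:stable}, it suffices to find an inversion for the continuous score $\sum_x\rho(x)\psi(x)$. Choose $x$ with $\psi(x-1)-2\psi(x)+\psi(x+1)\ne0$, and let $z=|x|+1$. Then $\psi(-z)<\psi(z)$, so the records of $H_z$ have a score below $\psi(z)$. Hence a record $\nu$ with the support $\{-z,\dots,z\}$ and enough mass at $z$ is competitive. For a small rational $\lambda$ of the appropriate sign, $\mu=\nu+\lambda\Delta_x$ has a higher score, the same mean, and the same minimum.
\end{proof}

\begin{corollary}\label{cor:rank}
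For a rank-weighted rule, \dsb{} is in $\p$ if the score equals $c\cdot\mean(\rho)+(1-c)\min(\rho)$ for some $c\in[0,1]$. For every other rank-weighted rule, it is $\np$-complete.
\end{corollary}
\begin{proof}
The mixtures have no inversion. For rational $u\in(0,1)$, put $c(u)=w((u,1])/(1-u)$. If $c(u)$ is a constant $c$, then $w$ is $c$ times the Lebesgue measure plus the mass $1-c$ at zero, and the score is a mixture.

Otherwise, take $u$ and $u'$ with $c(u)>c(u')$. Choose positive integers $z$ and $z'$ such that
\[
z(1-u)<z'(1-u')\quad\text{and}\quad c(u)\,z(1-u)>\max\{1,\ c(u')\,z'(1-u')\}.
\]
Let $\mu$ have the mass $u$ at $0$ and $1-u$ at $z$. Its mean is $z(1-u)$, and its score is $c(u)\,z(1-u)$. Define $\nu$ in the same way from $u'$ and $z'$. Both records have the minimum $0$, and every record with the support $\{-1,0,1\}$ has a score of at most $1$. So $(\mu,\nu)$ is a stable inversion, with the table $H_1$.
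\end{proof}

Finally, the tractability of Maximin depends on how its ties are broken. If they are broken by Borda, then there is no inversion, and the problem stays in $\p$.

\begin{corollary}\label{cor:ties}
Consider a record rule in which $\min(\rho)<\min(\tau)$ implies $s(\rho)<s(\tau)$. If $s(\mu)>s(\nu)$ for some records with $\min(\mu)=\min(\nu)$ and $\mean(\mu)<\mean(\nu)$, then \dsb{} is $\np$-complete. In particular, this holds for leximin and for Maximin with ties broken by Copeland$^\alpha$.
\end{corollary}
\begin{proof}
The pair $(\mu,\nu)$ is a stable inversion, with the table $H_z$ for any $z>|\min(\mu)|$. For the two named rules, take $\mu=\langle-1,0,1,1\rangle$ and $\nu=\langle-1,-1,0,4\rangle$.
\end{proof}

\subsection{An Axiomatic View of Records}

We close by showing that ranking by records follows from three axioms that do not mention scores. A \emph{ranking method} assigns to every table a weak order of its indices. It is \emph{neutral} if it commutes with renaming the indices. It is \emph{independent of irrelevant matches} if the comparison of $i$ and $j$ depends only on the rows $i$ and $j$. It is \emph{invariant under blow-ups} if, in every blow-up, copies of distinct indices compare as their originals do.

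\begin{proposition}
A ranking method has these three properties if and only if there is a function $s$ from records to a totally ordered set such that the indices of every table are ordered by the values of $s$ on their records.
\end{proposition}
\begin{proof}
Ordering by $s$ clearly has the three properties. For the converse, call a pair $i,j$ \emph{padded} if there are two further indices $i'$ and $j'$ such that, within the rows $i$ and $j$, column $i'$ equals column $i$ and column $j'$ equals column $j$. Whenever we overwrite a row, we adjust the corresponding column.

We claim that the comparison of a padded pair does not change if we exchange the entries of row $i$ in two columns $a,c\notin\{i,i',j,j'\}$. Overwrite row $i'$ by row $i$ with these two entries exchanged. This leaves the rows $i$ and $j$ intact. Renaming by the permutation $(i\;i')(a\;c)$ reproduces the rows $i$ and $i'$, so $i$ and $i'$ are tied, by neutrality and independence. Thus $i'$ compares with $j$ as $i$ does, and exchanging the names $i$ and $i'$ proves the claim. The same applies to row $j$.

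So the comparison of a padded pair depends only on the two records, their mutual entry, and the size of the table. By invariance under blow-ups, the size is irrelevant. Let $f(\rho,\tau)$ denote this comparison when the mutual entry is zero. Any three records can be realized as three rows of one table that vanish in six common columns, including their own. These rows are pairwise padded. Hence $f$ is a weak order on all records, in which equal records are tied.

Now take any two indices $i$ and $j$ of a table, with records $\rho$ and $\tau$. Pass to the six-fold blow-up, where the pair is padded by copies $i'$ and $j'$. Each of the two rows has at least four zeros outside the columns $i,i',j,j'$. By the claim, we may assume that both rows vanish in two further columns $k$ and $k'$. Overwrite row $k$ by a row with the record $\rho$ that vanishes in all six columns. The rows $i$ and $j$ do not change, and the pairs $i,k$ and $k,j$ are padded, with mutual entry zero. So $i$ is tied with $k$, and $i$ compares with $j$ according to $f(\rho,\tau)$. We let $s(\rho)$ be the indifference class of $\rho$ under $f$.
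\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have classified \dsb{} for all continuous record rules. For these rules, and unless $\p=\np$, the explanation suggested by Kaczmarczyk and Faliszewski is complete: whenever the problem is tractable, it suffices to track two opponents and the total number of shifts. Table~\ref{tab:results} lists the consequences for particular rules.

\begin{table}[t]
\centering
\begin{tabular}{l|cl}
\toprule
Election rule & Complexity & Source\\
\midrule
Borda, Maximin & $\p$ & \cite{KF}\\
Copeland$^\alpha$ & $\np$-com. & \cite{KF}\\
\midrule
Record rules without an inversion & $\p$ & Theorem~\ref{thm:easy}\\
Continuous record rules with an inversion & $\np$-com. & Theorem~\ref{thm:main}\\
Smith-efficient record rules & $\np$-com. & Corollary~\ref{cor:smith}\\
Simplified Dodgson & $\np$-com. & Corollary~\ref{cor:additive}\\
Mixtures of Borda and Maximin & $\p$ & Corollary~\ref{cor:rank}\\
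Other rank-weighted rules & $\np$-com. & Corollary~\ref{cor:rank}\\
Maximin, ties broken by Borda & $\p$ & Theorem~\ref{thm:easy}\\
Maximin, ties broken by Copeland$^\alpha$ & $\np$-com. & Corollary~\ref{cor:ties}\\
Leximin & $\np$-com. & Corollary~\ref{cor:ties}\\
\bottomrule
\end{tabular}
\caption{The complexity of \dsb{} in the unique-winner model. The algorithms allow arbitrary prices, and the hardness results hold for unit prices.}\label{tab:results}
\end{table}

Three kinds of rules remain outside the classification. First, a score may fail to be invariant under blow-ups, as the second-worst margin does. That rule is tractable by tracking three opponents, and it would be interesting to know when some fixed number of opponents suffices. Second, a score may depend on the margins as fractions of the electorate. Our reduction keeps the margins bounded while it adds voters, so it does not cover such scores in general. Third, rules such as Schulze and Ranked Pairs compare two candidates using contests in which neither of them takes part. A classification for a class that contains these rules is open.

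\end{document}
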